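# A Short Proof of the Complexity Theorem for Dynamic Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Causality (DC) is a definition of actual cause due to Gladyshev, Alechina, Dastani, Doder and Logan. Their main theorem states that verifying a DC cause in a recursive model is $D^P$-complete in general, co-NP-complete for binary models, and in PTIME for a single variable. They defer the proof of the first claim and derive hardness in the second from a theorem on minimal models. We prove all three claims directly, obtaining both lower bounds from one formula. Like the original argument, ours requires that equations and effects can be evaluated on partial assignments in polynomial time. We show that this requirement cannot be dropped unless P = NP.

## 1 Introduction

Explaining an outcome, or holding an agent responsible for it, requires knowing which events brought it about. The simplest criterion is the *but-for* test, which asks whether the outcome would have been avoided had the event been different. This test misses causes that preempt a backup. Halpern's modified definition, HP$^m$ [9], handles such cases by allowing some variables to be frozen at their actual values. The DC definition of Gladyshev et al. [7] instead evaluates the model in steps, and asks whether changing the event would prevent or delay the outcome.

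The main theorem of [7] classifies the complexity of verifying a DC cause. Its proof for binary models rests on Cadoli's theorem that minimal model checking is co-NP-complete [4]. The proof for general models is left to an extended version, and we are not aware of a published one.

In this paper we give a short proof of the whole theorem, using no external result beyond the NP-completeness of satisfiability [5]. The lower bounds use a model in which every variable is 0 unless it is intervened on, and the candidate cause consists of all the endogenous variables. The counterfactual condition then concerns vectors with no zero, while minimality concerns vectors with a zero. These two sets are disjoint, so we can put an independent satisfiability problem on each. With three values this gives $D^P$-hardness, and with two it gives co-NP-hardness.

Throughout, models are recursive, ranges are listed explicitly, and evaluation on partial assignments takes polynomial time. Section 2 gives the definitions. Section 3 makes precise two conventions that are implicit in [7]. Section 4 contains the proof, and Section 5 compares it with earlier work.

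## 2 Preliminaries

The definitions of computations and causes below are those of [7].

### 2.1 Causal Models

**Definition 1** (Causal Model). *A causal model $\mathcal M$ has finite sets $\mathcal U$ and $\mathcal V$ of exogenous and endogenous variables. Each variable $Y$ has a finite nonempty range $\mathcal R(Y)$. Each $Y\in\mathcal V$ has a structural equation $Y=\mathcal F_Y$, where $\mathcal F_Y$ is a function of the other variables with values in $\mathcal R(Y)$.*

We consider only *recursive* models, in which $\mathcal V$ can be ordered so that each $\mathcal F_Y$ depends only on $\mathcal U$ and on earlier variables. A model is *binary* if every range is $\{0,1\}$. A *context* $\vec u$ assigns values to $\mathcal U$. An *intervention* $\vec Y\leftarrow\vec y$ *on* a set $\vec Y\subseteq\mathcal V$ prescribes a value for each variable of $\vec Y$.

For a partial assignment $s$, we write $\mathcal F_Y(s)=y$ if $\mathcal F_Y$ returns $y$ on every completion of $s$. If there is no such $y$, then $\mathcal F_Y(s)$ is undefined.

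**Definition 2** (Computation). *The computation of $(\mathcal M,\vec u)$ under an intervention $I$ starts with $\mathcal C^I(0)=\vec u$. The assignment $\mathcal C^I(n+1)$ consists of $\vec u$ and a value for each $Y\in\mathcal V$ such that $\mathcal F_Y(\mathcal C^I(n))$ is defined. This value is the one prescribed by $I$, if there is one, and $\mathcal F_Y(\mathcal C^I(n))$ otherwise. The actual computation $\mathcal C$ is the one under the empty intervention.*

Extending $s$ preserves any defined value $\mathcal F_Y(s)$, so by induction $\mathcal C^I(n)\subseteq\mathcal C^I(n+1)$. By recursiveness, the $i$th variable has a value by step $i$. Hence $\mathcal C^I(|\mathcal V|)$ is complete and contains every step. We call it the *final assignment*.

### 2.2 The DC Definition of Cause

An *effect* $\varphi$ is a Boolean combination of events $Y=y$ with $Y\in\mathcal V$. On a partial assignment it is evaluated by the usual three-valued rules. An event has a truth value once its variable is assigned, and negation exchanges true and false. A conjunction is true if both conjuncts are true, false if either is false, and undefined otherwise. Disjunction is dual.

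Suppose that $\varphi$ becomes true in $\mathcal C$, and let $n_\varphi$ be the first step at which it does. We call an intervention $I$ a *witness* if $\varphi$ is not true in $\mathcal C^I(n_\varphi)$. The empty intervention is never a witness.

**Definition 3** (Dynamic Cause). *$\vec X=\vec x$ is a* DC *cause of $\varphi$ in $(\mathcal M,\vec u)$ if:*

**DC1.** *$\vec X=\vec x$ and $\varphi$ are true in the final assignment of $\mathcal C$;*

**DC2.** *there is a witness on $\vec X$;*

**DC3.** *there is no witness on a proper subset of $\vec X$.*

### 2.3 The Class $D^P$

A language is in $D^P$ if it is the intersection of a language in NP and a language in co-NP. The problem SAT-UNSAT asks, given propositional formulas $\alpha$ and $\beta$, whether $\alpha$ is satisfiable and $\beta$ is not. It is $D^P$-complete [10]: apply Cook's reduction [5] to the first language and to the complement of the second. All reductions here are polynomial-time many-one reductions.

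## 3 Two Conventions

The first convention concerns the values that a witness may prescribe. Under the *strict reading*, each must differ from the actual value of its variable, in both DC2 and DC3. The proof in [7] follows this reading when it takes the alternative setting of binary variables to be unique. Under the *free reading*, as in [9], any values are allowed. Hall's Switches example [8] separates the two.

**Example 1** (Switches). *Consider the binary model with equations $S=U$, $L=S$, $R=\neg S$ and $D=L\vee R$, in the context $U=1$. The effect $D=1$ first holds at step 3. Among interventions on subsets of $\{S,R\}$, only $(S\leftarrow0,R\leftarrow0)$ changes this. So $S=1\wedge R=0$ is a cause under the free reading but not under the strict one.*

We prove the theorem under both readings.

The second convention concerns the input. No encoding of models is specified in [7], but the proof there uses the fact that a proposed witness can be tested in polynomial time. We work with any encoding that has the following properties.

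**Assumption 1.** *Variables and ranges are listed explicitly. Given $Y$ and a partial assignment $s$, one can compute $\mathcal F_Y(s)$, or find that it is undefined, in polynomial time. Models whose equations all have the form $Y=U$ can be written down in polynomial time.*

For example, each equation may be a table over a list of parents, in which case it suffices to scan the rows consistent with $s$. The next proposition is not used in the proof of the theorem. It shows that efficient evaluation is needed for the statement itself.

**Proposition 1.** *Verifying a single-variable* DC *cause in a binary model is* NP*-hard if equations may be arbitrary Boolean formulas. It is also* NP*-hard if an effect counts as true on a partial assignment whenever all completions satisfy it.*

*Proof.* Given a formula $\alpha(P_1,\dots,P_k)$, take the equations $X=U$, $P_i=X$ and $E=X\vee\neg\alpha$, in the context $U=1$. If $\alpha$ is unsatisfiable, then $\mathcal F_E$ is constantly 1, and no intervention on $X$ is a witness for $E=1$. If $\alpha$ is satisfiable, then $E=1$ first holds at step 2. Under $X\leftarrow0$ it does not hold at step 2, because the $P_i$ are unassigned at step 1. So $X=1$ is a cause of $E=1$ iff $\alpha$ is satisfiable.

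For the second claim, omit $E$ and use the effect $(X=1)\vee\neg\alpha$. The same argument applies one step earlier. □

## 4 Complexity

**Theorem 1.** *For recursive models encoded as in Assumption 1, and under either reading, deciding whether $\vec X=\vec x$ is a* DC *cause of $\varphi$ in $(\mathcal M,\vec u)$ is:*

*(a) $D^P$-complete in general, with hardness already for ranges of size three;*

*(b) co-*NP*-complete for binary models;*

*(c) in* PTIME *if $|\vec X|=1$.*

*Proof.* Every computation is complete after $|\mathcal V|$ steps. So in polynomial time we can check DC1 and, if it holds, find $n_\varphi$ and test any proposed witness. For the upper bounds, we first reject inputs that fail DC1.

**(a)** A witness on $\vec X$ certifies DC2, and a witness on a proper subset certifies the failure of DC3. Hence the problem is in $D^P$.

For hardness, let $\alpha$ and $\beta$ be formulas over $p_1,\dots,p_k$, with $k\ge1$. Take endogenous variables $\vec X=(X_0,\dots,X_k)$ with equations $X_i=U$. All ranges are $\{0,1,2\}$ and the context is $U=0$. Read $p_i$ as the event $X_i=1$, and put

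$$\psi\;=\;\Big(\alpha\wedge\bigwedge_{i=0}^{k}X_i\neq0\Big)\;\vee\;\big(\beta\wedge X_0=0\big).$$

This formula has two properties:

1. Some vector with no zero satisfies $\psi$ iff $\alpha$ is satisfiable.
2. Some vector with a zero satisfies $\psi$ iff $\beta$ is satisfiable.

Indeed, a vector with no zero can satisfy only the first disjunct, and a vector with a zero only the second. Conversely, write a satisfying assignment of $\alpha$ using 1 for true and 2 for false, and set $X_0=1$. Write one of $\beta$ using 1 for true and 0 for false, and set $X_0=0$.

We claim that $\vec X=\vec0$ is a cause of $\neg\psi$ iff $\alpha$ is satisfiable and $\beta$ is not. If $\vec0$ satisfies $\psi$, then DC1 fails and $\beta$ is satisfiable, so both sides are false. Otherwise DC1 holds and $n_{\neg\psi}=1$.

Under any intervention, all variables are assigned at step 1, and those left alone receive 0. Thus a witness produces a vector satisfying $\psi$, and this vector has a zero if the witness is on a proper subset of $\vec X$. Conversely, given a vector satisfying $\psi$, prescribing just its nonzero coordinates is a witness under either reading. By property 2, DC3 therefore holds iff $\beta$ is unsatisfiable. In that case no satisfying vector has a zero, so by property 1, DC2 holds iff $\alpha$ is satisfiable. This proves the claim, and so reduces SAT-UNSAT to our problem.

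**(b)** For membership, it suffices to compute in polynomial time one intervention on $\vec X$ that is the only possible witness on $\vec X$ when DC3 holds. Testing it then replaces DC2, and only the co-NP condition DC3 remains. Under the strict reading, this intervention flips every actual value.

For the free reading, assume DC3, and let $I$ be a witness on $\vec X$ with final assignment $s$. Suppose that $s(X)=\mathcal F_X(s)$ for some $X\in\vec X$. Every step of $\mathcal C^I$ is contained in $s$, so whenever $\mathcal F_X$ is defined on a step, it already returns the prescribed value. Deleting $X$ from $I$ then changes no step, contrary to DC3. Hence $s$ solves the equations

$$X=1-\mathcal F_X\quad(X\in\vec X),\qquad Y=\mathcal F_Y\quad(Y\in\mathcal V\setminus\vec X).$$

These equations are recursive and do not depend on the values in $I$. Running their computation finds their unique solution in context $\vec u$ in polynomial time. Its restriction to $\vec X$ is the required intervention.

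For hardness, use the reduction of (a) with ranges $\{0,1\}$ and $\alpha=p_1$. The value 2 served only to represent false in a satisfying assignment of $\alpha$, and we can now take the all-true assignment. So $\vec X=\vec0$ is a cause of $\neg\psi$ iff $\beta$ is unsatisfiable.

**(c)** Let $\vec X=\{X\}$. DC3 holds because the empty intervention is not a witness. To decide DC2, test each of the at most $|\mathcal R(X)|$ interventions on $X$. □

## 5 Discussion and Future Work

Theorem 1 was stated by Gladyshev et al. [7]. The arguments for (c), and for membership in (b) under the strict reading, are theirs. Membership in (a) follows the separation of the counterfactual and minimality conditions used by Aleksandrowicz et al. [2] and by Halpern [9].

The ingredients of the reduction also have precedents. Models in which all variables copy one exogenous variable appear in [1, 3, 7]. Adding a fresh variable and an all-true satisfying assignment is the usual device for proving hardness of minimal model checking [4]. Closest to our binary case is the direct reduction from unsatisfiability by which Alrajeh, Chockler and Halpern [3] show that recognising a minimal intervention is co-NP-hard. Eiter and Lukasiewicz [6] used a third value to obtain a stronger lower bound for general models than for binary ones under the original Halpern–Pearl definition. In a static setting, Woydt et al. [11] also avoid enumerating the alternative values of a cause.

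The simplification in this paper is that DC2 and DC3 are encoded together, on the same variables, by a single formula. This proves the deferred part (a), and makes hardness in (b) a special case that needs no appeal to minimal models. The argument with negated equations is needed only to extend (b) to the free reading. The proof also locates the boundary between (a) and (b): three values suffice for $D^P$-hardness, and two do not unless NP = co-NP.

We have not addressed two natural variants. One restricts the effect to a single event, whereas our reduction places all the difficulty in the effect. The other allows arbitrary formulas as equations, for which Proposition 1 gives a lower bound but not the exact complexity.

## References

[1] Natasha Alechina, Joseph Y. Halpern, and Brian Logan, 'Causality, responsibility and blame in team plans', in *Proceedings of AAMAS 2017*, (2017).

[2] Gadi Aleksandrowicz, Hana Chockler, Joseph Y. Halpern, and Alexander Ivrii, 'The computational complexity of structure-based causality', *Journal of Artificial Intelligence Research*, **58**, 431–451, (2017).

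[3] Dalal Alrajeh, Hana Chockler, and Joseph Y. Halpern, 'Combining experts' causal judgments', arXiv:2005.10180, (2020).

[4] Marco Cadoli, 'The complexity of model checking for circumscriptive formulae', *Information Processing Letters*, **44**(3), 113–118, (1992).

[5] Stephen A. Cook, 'The complexity of theorem-proving procedures', in *Proceedings of STOC 1971*, pp. 151–158, (1971).

[6] Thomas Eiter and Thomas Lukasiewicz, 'Complexity results for structure-based causality', *Artificial Intelligence*, **142**(1), 53–89, (2002).

[7] Maksim Gladyshev, Natasha Alechina, Mehdi Dastani, Dragan Doder, and Brian Logan, 'Dynamic causality', in *Proceedings of ECAI 2023*, doi:10.3233/FAIA230355, (2023).

[8] Ned Hall, 'Structural equations and causation', *Philosophical Studies*, **132**(1), 109–136, (2007).

[9] Joseph Y. Halpern, 'A modification of the Halpern-Pearl definition of causality', in *Proceedings of IJCAI 2015*, pp. 3022–3033, (2015).

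[10] Christos H. Papadimitriou and Mihalis Yannakakis, 'The complexity of facets (and some facets of complexity)', *Journal of Computer and System Sciences*, **28**(2), 244–259, (1984).

[11] Tim Woydt, Matej Zečević, Kristian Kersting, and Moritz Willig, 'Tracing actual causes with counterfactual witness maps', arXiv:2611.17937, (2026).
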